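# The distance between subdifferentials of convex functions that agree on finitely many lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two convex 1-Lipschitz functions $f,g$ on the Euclidean space $\mathbf R^d$ coincide on $N$ lines through the origin. Let $\delta_d(N)$ be the best bound on $\operatorname{dist}(\partial f(0),\partial g(0))$ that can be guaranteed by choosing the lines in advance. In the plane, two lines are known to force distance zero. We prove that $\delta_3(N)$ has the exact order $1/(N^2\log N)$. For each fixed $d\ge3$ we obtain $\delta_d(N)=O\big((N^2\log N)^{-1/(d-2)}\big)$. For $d\ge24$ the exponent in this bound is not optimal: a Kakeya-type family of parabolas gives $\delta_d(N)=O(N^{-24/(11d-1)})$. For each fixed $d\ge6$ we also prove a lower bound of order $N^{-9/(d-5)}$.

*Keywords:* subdifferentials of convex functions, directional derivatives, support functions, differences of convex functions, Kakeya sets of curves

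*Classification:* Primary 26B25, 52A41; Secondary 52A27, 41A46

Let $f$ be a convex function on the Euclidean space $\mathbf R^d$. Its subdifferential
$$\partial f(x)=\{x^*\mid f(z)\ge f(x)+\langle z-x,x^*\rangle\text{ for all }z\}$$
is a nonempty compact convex set. For such a set $K$, write $\sigma_K(v)=\max_{x^*\in K}\langle v,x^*\rangle$. The one-sided directional derivative $f'_+(x,\cdot)$ equals $\sigma_{\partial f(x)}$.

Veselý [7, Theorem 2] showed, for continuous convex functions on any normed space, that the distance between two subdifferentials can be read from the restrictions of the functions to lines:
$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)=\sup_{\|v\|=1}\liminf_{s,t\to0+}\left|\frac{f(x+tv)-f(x-sv)}{t+s}-\frac{g(y+sv)-g(y-tv)}{s+t}\right|.\tag{1}$$
Take $x=y=0$. A line on which $f$ and $g$ coincide contributes zero to this supremum. We ask how large the distance can remain when this happens on finitely many lines, chosen as well as possible.

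For a finite set $\Sigma$ of unit vectors, let $\Delta(\Sigma)$ be the supremum of $\operatorname{dist}(\partial f(0),\partial g(0))$ over all convex 1-Lipschitz functions $f,g$ that coincide on every line $\mathbf Rv$, $v\in\Sigma$. Put
$$\delta_d(N)=\inf\{\Delta(\Sigma)\mid \Sigma\subset\mathbf R^d,\ \#\Sigma\le N\}.$$
Passing to directional derivatives, we see that $\Delta(\Sigma)$ is also the supremum of $\operatorname{dist}(K,L)$ over nonempty compact convex subsets $K,L$ of the unit ball with $\sigma_K=\sigma_L$ on $\Sigma\cup(-\Sigma)$. The number $\delta_d(N)$ is nonincreasing in $N$. It is nondecreasing in $d$, since functions can be composed with an orthogonal projection.

By the proof in [7], the expression under the supremum in (1) equals $\min\{|\langle v,z\rangle|\mid z\in\partial f(x)-\partial g(y)\}$. For our functions this is 2-Lipschitz in $v$, so a net on the sphere gives $\delta_d(N)=O(N^{-1/(d-1)})$. Khan and Yuan [3] proved that a planar compact convex set contains the centre of its coordinate bounding rectangle. Hence $\delta_2(2)=0$. They also showed that their construction fails in three dimensions. Audet and Hare [1] reconstruct certain polyhedral subdifferentials from finitely many directional derivatives. We know of no published estimate of $\delta_d(N)$ for $d\ge3$ beyond the net bound.

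Throughout, $c$ and $C$ denote positive constants that depend only on the dimension and may change from line to line. For $N\ge2$ we shall prove
$$\frac1{2N^2\log N}\le\delta_3(N)\le\frac C{N^2\log N},\tag{2}$$
$$\delta_d(N)\le C\min\big\{(N^2\log N)^{-1/(d-2)},\ N^{-24/(11d-1)}\big\}\qquad(d\ge3).\tag{3}$$
At the end we show that $\delta_d(N)\ge cN^{-9/(d-5)}$ for $d\ge6$. The exact order is determined here only for $d=3$.

The exponent $2/(d-2)$ has a simple meaning. If a vector $n$ strictly separates $K$ from $L$, then $\sigma_K-\sigma_L$ is strictly monotone in the direction $n$. So $n$ cannot lie in a plane spanned by two of the lines. There are fewer than $N^2$ such planes, and their $\varepsilon$-neighborhoods cover the sphere only if $N^2\varepsilon^{d-2}\ge c$. Convexity allows us to go below this scale. By (2) and (3), the gain is exactly one logarithm for $d=3$, and is a power of $N$ for $d\ge24$.

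The construction giving the power gain uses two known ideas. One is Bourgain's compression of a two-parameter family of parabolas into a surface [2] (see also [8]). The other is that a square grid has small projections in rational directions, as in the lattice examples of incidence geometry (cf. [9]). The last lower bound uses random projections that nearly preserve volumes, as in Magen [5].

Denote by $\mathcal D_m$ the set of functions $u=p-q$, where $p,q$ are convex and 1-Lipschitz on $\mathbf R^m$. We call a pair $(P,Q)$ of nonempty finite subsets of $\mathbf R^m$ *$\varepsilon$-inseparable* if
$$\min_{\lambda Q+a}u\le\max_Pu+\varepsilon\qquad\text{for all }u\in\mathcal D_m,\ \lambda\in[1,2],\ a\in[0,1]^m.\tag{4}$$
For a function $\varphi$ of one variable we write $\varphi[s,t]=(\varphi(t)-\varphi(s))/(t-s)$.

The logarithm in the upper bounds comes from a statement on the real line.

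**Theorem 1.** *For an integer $k\ge2$, the sets*
$$P_k=\{j/k\mid 0\le j\le10k\},\qquad Q_k=\{j^2/k^2\mid k<j\le2k\}\qquad(j\in\mathbf Z)$$
*form a $C/(k^2\log k)$-inseparable pair.*

**Proof:** Fix $\lambda\in[1,2]$ and $a\in[0,1]$. For $k<j\le2k$ put $z_j=\lambda j^2/k^2+a$, and let $\theta_j$ be the fractional part of $kz_j$.

(a) Write $e(t)=\exp(2\pi it)$. Van der Corput's estimate [4, Chapter 1, Theorem 2.7] states that if $A<B$ are integers and $\varphi''\ge\varrho>0$ on $[A,B]$, then
$$\Big|\sum_{j=A}^Be(\varphi(j))\Big|\le\big(|\varphi'(B)-\varphi'(A)|+2\big)\big(4\varrho^{-1/2}+3\big).$$
For $\varphi(t)=\nu(\lambda t^2/k+ka)$ with an integer $1\le\nu\le k$, it gives $|\sum_je(\nu\theta_j)|\le C\sqrt{\nu k}$. By the Erdős–Turán inequality [4, Chapter 2, Theorem 2.5], for every positive integer $H$ and every $t\in[0,1]$,
$$\big|\#\{j\mid\theta_j<t\}-kt\big|\le C\Big(\frac kH+\sum_{\nu=1}^H\frac1\nu\Big|\sum_je(\nu\theta_j)\Big|\Big).$$
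For $H=\lfloor k^{1/3}\rfloor$ the right-hand side is at most $Ck^{2/3}$. Hence the $l$-th smallest of the numbers $\theta_j$ is at most $(l+Ck^{2/3})/k$.

(b) Let $u=p-q\in\mathcal D_1$. We may assume that $\max_{P_k}u=0$ and $\rho:=\min_ju(z_j)>0$. Then each $z_j$ lies strictly between two consecutive points $z_j^-<z_j^+$ of $P_k$. The intervals $[z_j^-,z_j^+]$ do not overlap, because $z_{j+1}-z_j>2/k$.

We have $u[z_j^-,z_j]\ge\rho k/\theta_j$ and $u[z_j,z_j^+]<0$. Since $p$ is convex,
$$q[z_j,z_j^+]-q[z_j^-,z_j]\ge\rho k/\theta_j.$$
The slopes of $q$ over successive intervals are nondecreasing and belong to $[-1,1]$. Summing over $j$ and using (a), we get
$$2\ge\rho k\sum_j\frac1{\theta_j}\ge\rho k^2\sum_{l=1}^k\frac1{l+Ck^{2/3}}\ge c\rho k^2\log k.\qquad\square$$

The next lemma turns inseparable pairs into sets of directions.

**Lemma 1.** *Let $d\ge3$, and let $(P,Q)$ be an $\varepsilon$-inseparable pair in the ball of radius $R$ about $0$ in $\mathbf R^{d-2}$. There is a set $\Sigma$ of at most $C(\#P+\#Q)$ unit vectors in $\mathbf R^d$ such that*
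$$\operatorname{dist}(K,L)\le\varepsilon+3(R+1)\max_{v\in\Sigma}|\sigma_K(v)-\sigma_L(v)|$$
*for all nonempty compact convex subsets $K,L$ of the unit ball. In particular, $\Delta(\Sigma)\le\varepsilon$.*

**Proof:** Put
$$\Sigma_0=\{(\alpha,1,0)\mid\alpha\in P\}\cup\{(\beta,0,1)\mid\beta\in Q\}.$$
The positive multiples of the vectors $(a,1,-\lambda)$, with $a\in[0,1]^{d-2}$ and $\lambda\in[1,2]$, form a cone with nonempty interior. Choose at most $C$ rotations such that the rotated cones cover the sphere. Let $\Sigma$ consist of the images of $\Sigma_0$ under these rotations, normalized to unit length.

Suppose $\rho=\operatorname{dist}(K,L)>0$. Put $D=\sigma_K-\sigma_L$ and $\eta=\max_\Sigma|D|$. If $\rho n$ is the shortest vector of $K-L$, then $\min_K\langle n,\cdot\rangle-\max_L\langle n,\cdot\rangle=\rho$. Therefore
$$D(z+tn)\ge D(z)+t\rho\qquad(z\in\mathbf R^d,\ t\ge0).$$
After a rotation we may assume that $n$ is a positive multiple of some $w=(a,1,-\lambda)$ as above, and that $\Sigma$ contains the directions of $\Sigma_0$.

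The function $u(z)=D(z,1,0)$ belongs to $\mathcal D_{d-2}$, and $u\le(R+1)\eta$ on $P$. For $\beta\in Q$ we have $(\lambda\beta+a,1,0)=\lambda(\beta,0,1)+w$. Since $\|w\|\ge1$, this gives $u(\lambda\beta+a)\ge\rho-2(R+1)\eta$. Now apply (4). $\square$

**Lemma 2.** *Let $u\in\mathcal D_m$, and consider a translate of the grid $h\mathbf Z^m$. If $u\le0$ at the vertices of all grid cubes that meet $[0,1]^m$, then $\int_{[0,1]^m}u\le Ch^2$.*

**Proof:** Write $u=p-q$. For $w\in[0,1]^m$, let $W$ be a random vertex of a grid cube containing $w$, with independent coordinates and mean $w$. Let $\xi$ be uniformly distributed on $\{-1,1\}^m$. Each coordinate of $W-w$ has mean zero and lies in $[-h,h]$. Convexity, applied one coordinate at a time in the last step, gives
$$p(w)\le\mathbf E\,p(W)\le\mathbf E\,q(W)\le\mathbf E\,q(w+h\xi).$$
Thus
$$2u(w)\le\mathbf E\big(q(w+h\xi)+q(w-h\xi)-2q(w)\big).$$
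For fixed $\xi$ this second difference is nonnegative. Its integral along a line parallel to $\xi$ equals $\|h\xi\|^2$ times the total increase of the slope of $q$ on that line, so it is at most $2mh^2$. Integrate over the lines that meet $[0,1]^m$. $\square$

**Theorem 2.** *If $d\ge3$ and $N\ge2$, then $\delta_d(N)\le C(N^2\log N)^{-1/(d-2)}$.*

**Proof:** Put $m=d-2$. For $k\ge2$ let
$$h=(k^2\log k)^{-1/2},\qquad G=h\mathbf Z^{m-1}\cap[-2,2]^{m-1},\qquad P=P_k\times G,\qquad Q=Q_k\times G.$$
We claim that $(P,Q)$ is $Ch^2$-inseparable. For $m=1$ this is Theorem 1.

For $m>1$, take $u,\lambda,a$ as in (4). The function $U(z)=\int_{[0,1]^{m-1}}u(z,w)\,dw$ belongs to $\mathcal D_1$. Each of the grids $G$ and $\lambda G+(a_2,\dots,a_m)$ contains all the vertices required in Lemma 2. That lemma, applied to $\pm u(z,\cdot)$ plus a constant, yields
$$\max_{P_k}U\le\max_Pu+Ch^2,\qquad \min_{\lambda Q_k+a_1}U\ge\min_{\lambda Q+a}u-Ch^2.$$
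The claim now follows from Theorem 1.

By Lemma 1, we have $\delta_d(N_k)\le Ch^2$ for $N_k=\lceil Ckh^{1-m}\rceil$. The number $N_k^2\log N_k$ is comparable to $h^{-2m}$. This proves the theorem for $N=N_k$. The other values of $N$ follow by monotonicity, because $N_{k+1}\le CN_k$ and $\delta_d(N)\le2$. $\square$

Both of our lower bounds use the following construction.

**Lemma 3.** *Let $v_1,\dots,v_N,n$ be unit vectors, and let $\varepsilon,R>0$. Suppose that vectors $y_i,b_i$ and numbers $H_i$ satisfy, for all $i,j$,*
$$\langle v_i,y_i\rangle=H_i,\qquad|\langle v_j,y_i\rangle|+|\langle v_j,b_i\rangle|\le H_j,$$
$$\langle n,y_i\rangle=0,\qquad\langle n,b_i\rangle\ge\varepsilon,\qquad\|y_i\|+\|b_i\|\le R.$$
*Then there are convex 1-Lipschitz functions $f,g$ that coincide on all the lines $\mathbf Rv_j$ and satisfy $\operatorname{dist}(\partial f(0),\partial g(0))\ge2\varepsilon/R$.*

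**Proof:** Let $K$ be the convex hull of the points $(b_i\pm y_i)/R$. It lies in the unit ball, and $\langle n,\cdot\rangle\ge\varepsilon/R$ on $K$. The hypotheses for $j=i$ force $\langle v_i,b_i\rangle=0$. Hence $\sigma_K(v_j)=\sigma_K(-v_j)=H_j/R$ for every $j$. Take $f=\sigma_K$ and $g=\sigma_{-K}$. $\square$

**Theorem 3.** *For any $N\ge2$ lines through the origin in $\mathbf R^3$, there are convex 1-Lipschitz functions $f,g$ that coincide on these lines and satisfy*
$$\operatorname{dist}\big(\partial f(0),\partial g(0)\big)\ge\frac1{2N^2\log N}.$$

**Proof:** We may assume that the lines are distinct. Let $v_1,\dots,v_N$ be unit vectors spanning them.

(a) For a unit vector $n$ and $i\ne j$, put
$$\tau_{ij}=\frac{|\langle n,v_i\times v_j\rangle|}{\|v_i\times v_j\|}.$$
If $n$ is uniformly distributed on the sphere, each $\tau_{ij}$ is uniformly distributed on $[0,1]$. Since $\tau_{ij}=\tau_{ji}$, the event that all $\tau_{ij}\ge N^{-2}$ has probability greater than $1/2$. The integral of $\sum_{i\ne j}1/\tau_{ij}$ over this event is at most $N^2\int_{N^{-2}}^1dt/t=2N^2\log N$. So we can fix $n$ such that
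$$\sum_{i\ne j}\frac1{\tau_{ij}}\le4N^2\log N.$$

(b) Put $\varepsilon=1/(4N^2\log N)$ and $\ell_i=\varepsilon\sum_{j\ne i}1/\tau_{ij}$. Then $\sum_i\ell_i\le1$. Since $0<\tau_{ij}\le\|n\times v_i\|$, we can define
$$e_i=\frac{n\times v_i}{\|n\times v_i\|},\qquad b_i=\varepsilon\,\frac{n-\langle n,v_i\rangle v_i}{\|n\times v_i\|^2},$$
$$H_j=\sum_l\ell_l|\langle v_j,e_l\rangle|,\qquad y_i=\sum_{l\ne i}\ell_l\operatorname{sgn}\langle v_i,e_l\rangle\,e_l.$$
These definitions give $\langle n,y_i\rangle=0$, $\langle n,b_i\rangle=\varepsilon$, $\langle v_i,y_i\rangle=H_i$ and
$$|\langle v_j,y_i\rangle|\le H_j-\ell_i|\langle v_j,e_i\rangle|.$$
Moreover, $b_i\perp v_i$ and $\|b_i\|=\varepsilon/\|n\times v_i\|\le\ell_i$. Hence $\|y_i\|+\|b_i\|\le1$, and for $j\ne i$
$$|\langle v_j,b_i\rangle|\le\|b_i\|\,\|v_i\times v_j\|=\frac\varepsilon{\tau_{ij}}|\langle v_j,e_i\rangle|\le\ell_i|\langle v_j,e_i\rangle|.$$
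Lemma 3 applies with $R=1$. $\square$

**Corollary 1.** *The estimates (2) hold for every $N\ge2$. If $d\ge3$, then coincidence on a fixed finite family of lines through $0$ never forces the subdifferentials of two convex functions at $0$ to intersect.*

**Proof:** Combine Theorems 2 and 3 with monotonicity in $d$. $\square$

One might now expect Theorem 2 to be sharp in all dimensions. To disprove this, we show that a function in $\mathcal D_m$ can hardly separate two sets of points whose displacements are tangent to a common curve. In the next lemma the displacements have size $O(h^2)$, but the possible gap is only $O(h^3)$.

**Lemma 4.** *Let $0<h\le1\le A$. Let $\Gamma:\mathbf R\to\mathbf R^m$ be a polynomial of degree at most two whose coefficients have norms at most $A$. Let $T\subset[0,1]$ consist of at least $\max\{3,1/(Ah)\}$ points with mutual distances at least $h$. Suppose that points $\alpha_t,\beta_t$ satisfy*
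$$\|\alpha_t-\Gamma(t)\|\le Ah^2,\qquad\beta_t=\alpha_t+h^2\Gamma'(t)\qquad(t\in T).$$
*Then, with a constant $C_A$ depending only on $A$,*
$$\min_{t\in T}u(\beta_t)\le\max_{t\in T}u(\alpha_t)+C_Ah^3\qquad\text{for every }u\in\mathcal D_m.$$

**Proof:** Write $u=p-q$. We may assume that $\max_tu(\alpha_t)=0$ and $\rho:=\min_tu(\beta_t)>0$. Put
$$F(t)=p(\Gamma(t))+\tfrac12\|\Gamma''\|t^2,\qquad G(t)=q(\Gamma(t))+\tfrac12\|\Gamma''\|t^2.$$
We have $\Gamma(t+s)+\Gamma(t-s)=2\Gamma(t)+s^2\Gamma''$, and $p,q$ are convex and 1-Lipschitz. It follows that $F$ and $G$ are convex. They are $C_A$-Lipschitz on $[0,1]$.

Both $\alpha_t$ and $\beta_t$ lie within $C_Ah^2$ of $\Gamma(t)$, and $u(\alpha_t)\le0<u(\beta_t)$. Hence
$$|F(t)-G(t)|=|u(\Gamma(t))|\le C_Ah^2\qquad(t\in T).\tag{5}$$

Let $t^-<t<t^+$ be consecutive points of $T$. By convexity of $p$ and $q$ on the line $\alpha_t+\mathbf R\Gamma'(t)$,
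$$\frac\rho{h^2}\le\frac{u(\beta_t)-u(\alpha_t)}{h^2}\le\frac{p(\alpha_t+h\Gamma'(t))-p(\alpha_t)}h-\frac{q(\alpha_t)-q(\alpha_t-h\Gamma'(t))}h.$$
The points $\alpha_t\pm h\Gamma'(t)$ lie within $C_Ah^2$ of $\Gamma(t\pm h)$. So the last expression is at most $F[t,t+h]-G[t-h,t]+C_Ah$; the quadratic terms of $F$ and $G$ contribute only $\|\Gamma''\|h$ to this difference. Using the convexity of $F$ and $G$, and then (5), we obtain
$$\frac\rho{h^2}\le F[t,t^+]-G[t^-,t]+C_Ah\le G[t,t^+]-G[t^-,t]+C_Ah.$$
Sum over all $t\in T$ other than the first and the last. The slopes telescope, so
$$(\#T-2)\Big(\frac\rho{h^2}-C_Ah\Big)\le C_A.$$
Since $\#T-2\ge1/(3Ah)$, the lemma follows. $\square$

**Theorem 4.** *If $d\ge3$ and $N\ge2$, then*
$$\delta_d(N)\le CN^{-24/(11d-1)}.$$
*For $d\ge24$, this improves Theorem 2 by a positive power of $N$.*

**Proof:** Fix an integer $k\ge2$ and put $h=k^{-2}$. Let $T$ be the set of rational numbers in $[0,1]$ with denominator at most $k$. Its points are at least $h$ apart, $\#T\ge3$, and $ck^2\le\#T\le Ck^2$.

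(a) We first work in the plane. For $b=(b_1,b_2)\in h\mathbf Z^2\cap[0,1]^2$ define
$$y_b(t)=b_1+tb_2,\qquad\gamma_b(t)=\big(-t\,y_b(t),\ y_b(t)\big).$$
Differentiation gives
$$\gamma_b'(t)=b-\big(2y_b(t),0\big).\tag{6}$$
Thus, for a given $t$, the single number $y_b(t)$ determines both $\gamma_b(t)$ and $b-\gamma_b'(t)$.

There are about $k^4$ vectors $b$. However, if $t\in T$ has denominator $j\le k$, then $y_b(t)\in(h/j)\mathbf Z\cap[0,2]$. So the set $Y_t$ of all values $y_b(t)$ has at most $3k^3$ elements.

For $z\in\mathbf R^2$, let $[z]$ be the point of $h^2\mathbf Z^2$ obtained by rounding both coordinates down. Put
$$\Lambda=h^2\mathbf Z^2\cap[-4,4]^2,\qquad S_t^\pm=\big\{[(-ty,y)]\pm h^2(2y,0)\mid y\in Y_t\big\}.$$
Then $\#\Lambda\le Ck^8$ and $\#S_t^\pm\le3k^3$.

Every $a\in[0,1]^2$ lies within $2h^3$ of $[a]+h^2b$ for some $b$ as above. Fix this $b$. For $t\in T$ consider either of the following choices, in which $y=y_b(t)$:
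$$\begin{array}{llll}
\text{(I)}&\Gamma=\gamma_b+[a],&\alpha_t=[\gamma_b(t)]+[a]\in\Lambda,&\omega_t=[\gamma_b(t)]-h^2(2y,0)\in S_t^-;\\[1mm]
\text{(II)}&\Gamma=\gamma_b,&\alpha_t=[\gamma_b(t)]+h^2(2y,0)\in S_t^+,&\omega_t=[\gamma_b(t)]-[a]\in\Lambda.
\end{array}$$
In both cases (6) gives $\omega_t+[a]+h^2b=\alpha_t+h^2\Gamma'(t)$. Therefore
$$\|\alpha_t-\Gamma(t)\|\le Ch^2,\qquad\big\|\omega_t+a-\big(\alpha_t+h^2\Gamma'(t)\big)\big\|\le Ch^3.\tag{7}$$

For a single real coordinate we use the sets
$$I=k^{-3}\mathbf Z\cap[0,1],\qquad J=k^{-6}\mathbf Z\cap[-k^{-3},0],$$
each with $k^3+1$ points. For every $a\in[0,1]$ there are $\alpha\in I$ and $\omega\in J$ with $|\omega+a-\alpha|\le h^3$. So (7) holds with the constant curve $\Gamma=\alpha$ and with $\alpha_t=\alpha$, $\omega_t=\omega$.

(b) Write $m=d-2=2r+2s+l$, where $r,s$ are nonnegative integers, $|r-s|\le1$ and $l\in\{0,1\}$. Define subsets of $\mathbf R^m$ by
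$$P^0=\bigcup_{t\in T}\Lambda^r\times(S_t^+)^s\times I^l,\qquad Q^0=\bigcup_{t\in T}(S_t^-)^r\times\Lambda^s\times J^l.$$
They lie in the ball of radius $C$ about $0$. Also $\#P^0\le Ck^\mu$ and $\#Q^0\le Ck^\nu$, where
$$\mu=2+8r+3s+3l,\qquad\nu=2+3r+8s+3l.$$

Given $a\in[0,1]^m$, use (I) in the first $r$ planes and (II) in the next $s$ planes. If $l=1$, use the constant curve in the last coordinate. This produces a quadratic curve $\Gamma$ with coefficients bounded by $C$, and points $\alpha_t\in P^0$, $\omega_t\in Q^0$ that satisfy (7) for all $t\in T$. Functions in $\mathcal D_m$ are 2-Lipschitz, so Lemma 4 implies
$$\min_{Q^0+a}u\le\max_{P^0}u+Ck^{-6}\qquad(u\in\mathcal D_m,\ a\in[0,1]^m).\tag{8}$$

(c) It remains to allow for the dilation in (4). Note that $|\mu-\nu|\le5$. Put
$$M_1=\lceil k^{3+(\nu-\mu)/2}\rceil,\qquad M_2=\lceil k^{3+(\mu-\nu)/2}\rceil,$$
$$P=\bigcup_{i=0}^{M_1}2^{i/M_1}P^0,\qquad Q=\bigcup_{j=0}^{M_2}2^{j/(M_1M_2)}Q^0.$$
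Let $u,\lambda,a$ be as in (4). Since $M_1M_2\ge k^6$, we can choose $i,j$ in these ranges so that $\lambda_1=2^{i/M_1}$ and $\lambda_2=2^{j/(M_1M_2)}$ satisfy $|\lambda\lambda_2-\lambda_1|\le Ck^{-6}$. Apply (8) to the function $u(\lambda_1\,\cdot)/\lambda_1$ and the vector $a/\lambda_1$. We get
$$\min_{\lambda_1Q^0+a}u\le\max_{\lambda_1P^0}u+Ck^{-6}.$$
Here $\lambda_1P^0\subset P$, and every point of $\lambda_1Q^0+a$ lies within $Ck^{-6}$ of $\lambda Q+a$. Hence $(P,Q)$ is $Ck^{-6}$-inseparable.

Both $P$ and $Q$ have at most $Ck^{3+(\mu+\nu)/2}$ points, and
$$3+\frac{\mu+\nu}2=\frac{11d-2+l}4\le\frac{11d-1}4.$$
By Lemma 1, $\delta_d(N)\le Ck^{-6}$ whenever $N\ge Ck^{(11d-1)/4}$. For large $N$, choosing the largest admissible $k$ proves the estimate. For bounded $N$ it follows from $\delta_d(N)\le2$. Finally, $24/(11d-1)>2/(d-2)$ exactly when $d\ge24$. $\square$

The same directions give an upper estimate of the distance when the functions do not agree on the lines.

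**Corollary 2.** *Let $d\ge3$ and $N\ge2$, and let $\varepsilon_N$ be the minimum in (3). There is a set $\Sigma$ of at most $N$ unit vectors in $\mathbf R^d$ such that*
$$\operatorname{dist}\big(\partial f(x),\partial g(y)\big)\le C\Big(L\varepsilon_N+\max_{v\in\Sigma}|f'_+(x,v)-g'_+(y,v)|\Big)$$
*whenever $f$ and $g$ are convex and $L$-Lipschitz in neighborhoods of $x$ and $y$, respectively.*

**Proof:** The pairs constructed in Theorems 2 and 4 lie in a ball whose radius depends only on $d$. Apply Lemma 1 to $\partial f(x)/L$ and $\partial g(y)/L$. For bounded $N$, use the trivial bound $2L$. $\square$

Our last result shows that the exponent in Theorem 4 can be improved by at most a bounded factor as $d\to\infty$. Below, $\|z_1\wedge\dots\wedge z_j\|$ is the $j$-dimensional volume of the parallelepiped spanned by $z_1,\dots,z_j$.

**Theorem 5.** *If $d\ge6$ and $N\ge2$, then $\delta_d(N)\ge cN^{-9/(d-5)}$.*

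**Proof:** By monotonicity in $d$, it suffices to prove $\delta_d(N)\ge cN^{-3/r}$ for $d=3r+3$, $r\ge1$. Let $v_1,\dots,v_N$ be pairwise nonparallel unit vectors. Adding at most $d$ lines affects only the constant, so we assume that the coordinate vectors are among them.

(a) There is a subspace $E$ of dimension $2r+2$ such that the orthogonal projections $x_i$ of the $v_i$ onto $E$ satisfy
$$\|x_{i_0}\wedge\dots\wedge x_{i_r}\|\ge\frac cN\,\|v_{i_0}\wedge\dots\wedge v_{i_r}\|\qquad\text{for all }i_0,\dots,i_r.\tag{9}$$

To see this, let $G$ be a $(2r+2)\times d$ matrix with independent standard Gaussian entries. On a fixed $(r+1)$-dimensional subspace, $G$ multiplies volumes by a factor $J$. By Gram–Schmidt orthogonalization, $J$ is distributed as a product of independent chi variables with $2r+2,\dots,r+2$ degrees of freedom. Thus $\mathbf E\,J^{-(r+1)}\le C$, and $J<c/N$ has probability at most $C(c/N)^{r+1}$.

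The $v_i$ span at most $N^{r+1}$ such subspaces. For small $c$ we can therefore fix $G$ of full rank, with $\|G\|\le C$ and with $J\ge c/N$ on all of them. Take $E=(\ker G)^\perp$. Since $Gv_i=Gx_i$, we obtain (9).

Any two of the $v_i$ belong to a linearly independent $(r+1)$-tuple. So (9) also shows that the $x_i$ are nonzero and pairwise nonparallel.

(b) Minkowski's theorem [6, Sections 8.1 and 8.2] says that an even, finitely supported positive measure on the unit sphere of $E$, whose support spans $E$, lists the outer normals and facet areas of a polytope $M=-M$. Apply it to the sum of the masses $1/N$ at the points $\pm x_i/\|x_i\|$ and the masses $1$ at $\pm e_l$, where $(e_l)$ is an orthonormal basis of $E$.

The surface area of $M$ is at most $C$, so $\operatorname{vol}M\le C$ by the isoperimetric inequality. Decomposing $M$ into cones over its facets gives, for $y\in M$,
$$\|y\|\le\sum_l\sigma_M(e_l)\le(2r+2)\operatorname{vol}M\le C.$$

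Let $M_i$ be the facet with outer normal $x_i$, and let $y_i$ be its centroid. Put
$$H_i=\sigma_M(v_i)=\langle v_i,y_i\rangle,\qquad s_{ij}=H_j-|\langle v_j,y_i\rangle|.$$
A convex body $B$ of dimension $D$ with centroid $0$ satisfies $-B\subset DB$. Applied to $M_i-y_i$, this gives
$$|\langle x_j,y-y_i\rangle|\le(2r+1)s_{ij}\qquad(y\in M_i).$$
In particular, $s_{ij}>0$ for $j\ne i$.

If $x_i,x_{j_1},\dots,x_{j_r}$ are linearly independent, these slab inequalities and the bound on $M$ yield
$$\frac1N\le\operatorname{vol}_{2r+1}M_i\le\frac{C\,s_{ij_1}\cdots s_{ij_r}}{\|x_i\wedge x_{j_1}\wedge\dots\wedge x_{j_r}\|}.\tag{10}$$
Let $\pi_i$ be the orthogonal projection onto $v_i^\perp$, and put
$$Z_i=\operatorname{conv}\{\pm\pi_iv_j/s_{ij}\mid j\ne i\}.$$
By (9) and (10),
$$\|z_1\wedge\dots\wedge z_r\|\le CN^2\tag{11}$$
for any generating points $z_1,\dots,z_r$ of $Z_i$. The left-hand side is convex in each variable, so (11) holds for all points of $Z_i$.

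(c) The space $E^\perp$ has dimension $r+1$. For $\varepsilon>0$ consider
$$W_i=\{w\in E^\perp\mid\|w\|\le1,\ \pi_iw\in\varepsilon Z_i\}.$$
Given $w_0,\dots,w_r\in W_i$, write $w_l=\langle w_l,v_i\rangle v_i+\pi_iw_l$ and expand their exterior product. Terms containing $v_i$ twice vanish. By (11), each remaining term has norm at most $C\varepsilon^rN^2$.

Choose a tuple in $W_i$ with maximal absolute determinant. If this determinant is zero, $W_i$ has volume zero. Otherwise, by Cramer's rule, every point of $W_i$ has coordinates in $[-1,1]$ with respect to this tuple. In either case,
$$\operatorname{vol}_{r+1}W_i\le C\varepsilon^rN^2.$$
For $\varepsilon=cN^{-3/r}$ with $c$ small, the sets $W_1,\dots,W_N$ therefore do not cover the unit ball of $E^\perp$. They are convex and contain $0$, so some unit vector $n\in E^\perp$ lies outside all of them.

Separating $\pi_in/\varepsilon$ from $Z_i$, we find $b_i\in v_i^\perp$ with
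$$\langle n,b_i\rangle>\varepsilon,\qquad|\langle v_j,b_i\rangle|\le s_{ij}\quad\text{for all }j.$$
Since $s_{ij}\le C$ and the coordinate vectors are among the $v_j$, we have $\|b_i\|\le C$. Also $\langle n,y_i\rangle=0$, because $y_i\in E$. Lemma 3 applies with $R=C$. $\square$

We do not know whether $2/(d-2)$ is the correct exponent for any $d$ with $4\le d\le23$, and we do not claim that Theorem 4 or Theorem 5 is sharp.
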